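# On the Shape of Solutions in Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enea, Habermehl, Inverso and Parlato represent the solutions of an integer linear program by graphs. We ask whether a given program has a solution graph in a prescribed class, ignoring labels and edge multiplicities, and we determine the complexity of this question for every fixed minor-closed class. For the class of all graphs it is ordinary feasibility, which is NP-complete. For any other minor-closed class, the first applicable case of the following list holds. The problem is undecidable if the class contains all planar graphs, EXPTIME-complete if it contains all trees, PSPACE-complete if it contains all paths, NP-complete if it contains all stars, and in P otherwise. The lower bounds need only coefficients of absolute value at most 4.

## 1 Introduction

One way to prove a problem decidable is to draw its witnesses as graphs, define these graphs in monadic second-order logic (MSO), and show that graphs of small tree-width suffice. Madhusudan and Parlato [15] treated automata with stacks and queues in this way. Enea, Habermehl, Inverso and Parlato [8] carried the method over to *integer linear programming* (ILP). They draw a solution of $A\vec x=\vec b$ with $x_i$ vertices for the $i$-th column and one vertex for $\vec b$. The edges match, row by row, the positive units with the negative ones. They prove that every solution of an instance with $n$ variables has such a graph of path-width at most $2n$.

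That bound grows with the instance, and it excludes no solution. In this paper we fix the admissible graphs in advance. For a class $\mathcal C$ of graphs, $\mathrm{ILP}(\mathcal C)$ is the problem of deciding whether a given instance has a solution graph in $\mathcal C$. Can some solution be drawn as a path, as a tree, or in the plane?

We settle this problem for all minor-closed classes.

| $\mathcal C$ contains | $\mathcal C$ misses | $\mathrm{ILP}(\mathcal C)$ is |
|---|---|---|
| | some star and some path | in P |
| all stars | some path | NP-complete |
| all paths | some tree | PSPACE-complete |
| all trees | some planar graph | EXPTIME-complete |
| all planar graphs | some graph | undecidable |
| all graphs | | NP-complete |

The difficulty lies in the lower bounds. An instance prescribes little more than the degrees of vertices, and any two edges of the same row may exchange their negative ends. An instance designed to describe a computation will therefore have many unintended solution graphs. As $\mathcal C$ is arbitrary, we must control all those of bounded tree-width, or all those that exclude a fixed minor.

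Our **first contribution** is such a control for bounded tree-width. For each fixed $k$, we show that it is PSPACE-hard to distinguish instances that have a path as a solution graph from instances that have no solution graph of tree-width at most $k$. The proof extracts from any solution graph of tree-width at most $k$ a computation whose steps may have negative multiplicities.

Our **second contribution** is a way to exclude the negative multiplicities, which is necessary when computations branch. It gives EXPTIME-hardness for the same problem with trees in place of paths.

Our **third contribution** concerns planarity. For each fixed $t$, no algorithm distinguishes instances that have a planar solution graph from instances all of whose solution graphs contain a subdivision of $K_t$.

**Organization of the paper.** Sec. 2 fixes notation, and Sec. 3 proves the upper bounds. Sec. 4 translates derivations into solution graphs and back, and Sec. 5 derives the two hardness results. Sec. 6 treats planar graphs. Sec. 7 assembles the classification, and Sec. 8 concludes.

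**Related Work.** Up to the special vertex for $\vec b$, solution graphs are also the complete complexes of the flexible-tile model of DNA self-assembly [13]. In that model, Almodóvar et al. [1] prove that it is NP-hard to decide whether a graph with a given number of vertices can be assembled. We know of no earlier classification by graph class in either setting. Work on ILP and tree-width such as [11] restricts a graph of the *matrix*, which is a different question.

Decidability for minor-closed classes of bounded tree-width follows from [8] and the theorems of Courcelle [5] and Seese [20]. The thresholds of paths, trees and planar graphs are familiar from MSO [2], and first-order logic can simulate machines on planar graphs [6]. Those lower bounds use formulas that can force two walks to meet, which degree conditions cannot do. Reachability with bounded counters is PSPACE-complete [9], and with branching it is EXPTIME-complete from dimension two on [16]. There, however, a run is a path or a tree by definition.

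We borrow three ideas. The encoding in Sec. 4 uses consistent local marginals, as in the hierarchy of Sherali and Adams [22]. Sec. 5 partitions a tree in the manner of Frederickson [10]. Sec. 6 starts from Slofstra's undecidability theorem for solution groups [23]. It uses planar pictures as he does, and a gadget modelled on his wagon wheel. Our addition there is the passage from planar graphs to graphs that exclude a fixed subdivision.

## 2 Preliminaries

We write $[i,j]$ for the set of integers from $i$ to $j$. All graphs are finite.

**Solution graphs:** An *instance* is a system $A\vec x=\vec b$, where $A=(a_{j,i})$ is an $m\times n$ integer matrix, $\vec b$ is an integer vector, and numbers are written in binary. Solutions are vectors of non-negative integers. Put $a_{j,0}=-b_j$.

Following [8], a *solution graph* is a multigraph with vertex labels in $[0,n]$ and edge labels in $[1,m]$ such that:

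- exactly one vertex, the *origin*, has label $0$;
- a vertex with label $i$ meets exactly $|a_{j,i}|$ edges with label $j$;
- the two ends of an edge with label $j$ have coefficients of opposite signs in row $j$.

The vectors that count the labels $1,\dots,n$ in solution graphs are exactly the solutions [8]. The component of the origin in a solution graph is again a solution graph.

The *shape* of a solution graph is its underlying simple graph. The problem $\mathrm{ILP}(\mathcal C)$ asks whether an instance has a solution graph whose shape is in $\mathcal C$. The class $\mathcal C$ is not part of the input.

**Example 1.** Let $F$ be a connected graph. Take a variable $x_v$ for each vertex and an equation $x_u-x_v=0$ for each edge $uv$, and replace one variable by the constant $1$. All variables must equal $1$, and the only solution graph has shape $F$.

**Minor-closed classes:** We use three theorems of Robertson and Seymour [18]. A minor-closed class is defined by finitely many excluded minors. It has bounded path-width if it misses a tree. It has bounded tree-width if it misses a planar graph.

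**Types:** A *boundaried graph* has a list of distinct boundary vertices. Two such graphs with boundaries of equal length are *glued* by identifying their boundaries. They have the same *type* for $\mathcal C$ if no third graph, glued to each of them, puts exactly one of them in $\mathcal C$.

A minor-closed class is MSO-definable, so it has finitely many types for each boundary length [5]. The type determines membership in $\mathcal C$. Types are also compatible with four operations: adding an isolated boundary vertex, adding an edge between boundary vertices, *forgetting* that a vertex is on the boundary, and gluing.

**Signed multisets:** A *signed multiset* on a finite set is an integer-valued function $\mu$ on that set. We write $[z]$ for the multiset with the single element $z$, and put
$$\mu(U)=\sum_{z\in U}\mu(z),\qquad \|\mu\|=\sum_z|\mu(z)|,\qquad \|\mu\|^-=\sum_z\max(0,-\mu(z)).$$
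Both $\|\cdot\|$ and $\|\cdot\|^-$ are subadditive, and $\|\mu\|\le 2\max_U|\mu(U)|$. For $\mu$ on $\{0,1\}^I$ and $T\subseteq I$, the *marginal* of $\mu$ on $T$ is $\mu|_T=\sum_z\mu(z)\,[z|_T]$.

## 3 Upper bounds

The upper bounds combine types with counters for the degrees of boundary vertices. Let $\Delta\ge1$ bound the absolute values of the entries of $A$ and $\vec b$.

**Proposition 1.** *Let $\mathcal C$ be minor-closed. Then $\mathrm{ILP}(\mathcal C)$ is*

1. *in EXPTIME if $\mathcal C$ misses a planar graph;*
2. *in PSPACE if $\mathcal C$ misses a tree;*
3. *in NP if $\mathcal C$ misses a path;*
4. *in P if $\mathcal C$ misses a path and a star.*

*Proof.* (1) and (2). A labelled multigraph of tree-width at most $k$ can be built from the empty graph by the four operations, with at most $k+1$ boundary vertices at any time. For path-width at most $k$, gluing is not needed.

Summarize a partial graph by the type of its shape, the labels of its boundary vertices, their degrees in each row, and a bit that records whether an origin has been forgotten. Allow an edge only between opposite signs, never exceed a prescribed degree, forget a vertex only when all its degrees are correct, and allow at most one forgotten origin. A summary has polynomially many bits, and the operations act on summaries.

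We must decide whether we can obtain a summary with empty boundary, a forgotten origin, and a type inside $\mathcal C$. Computing all obtainable summaries takes exponential time. Without gluing, this is a reachability question, which takes polynomial space.

(3) Suppose that $\mathcal C$ misses the path on $h$ vertices. Take a connected solution graph with shape in $\mathcal C$, and a depth-first search tree rooted at the origin. Its depth is less than $h$, and every edge joins a vertex to one of its ancestors.

The *branch* at $v$ consists of $v$, its descendants, and the edges that meet them, with the proper ancestors of $v$ as boundary. Its *load* lists the number of its edges of each label at each boundary vertex, followed by a coordinate equal to $1$. Loads have dimension at most $e=hm+1$ and entries at most $\Delta$. By a theorem of Eisenbrand and Shmonin [7], a non-negative integer combination of such vectors is also a non-negative integer combination of at most $2e\log_2(4e\Delta)$ of them.

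Work from the leaves up. At each vertex, and for each type, replace the child branches of that type by copies of at most $2e\log_2(4e\Delta)$ of them with the same total load. The last coordinate ensures that their number is unchanged. Hence degrees and types are preserved.

The resulting graph is described by a tree of depth less than $h$ and polynomial branching. Each node records a vertex label, the numbers of edges of each label to each ancestor, and a multiplicity of at most $m\Delta$. This description has polynomial size. Signs and degrees are checked by arithmetic, and types are computed by repeated doubling.

(4) The connected members of $\mathcal C$ have bounded degree and diameter, hence bounded size. Try each of them with each vertex labelling that has one origin. For each row, the existence of suitable edge multiplicities is an integral flow problem. Multiplicity zero is harmless, since $\mathcal C$ is closed under subgraphs. ∎

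## 4 Solution graphs for derivations

In this section we encode derivations as solution graphs, and we show what can be recovered from an arbitrary solution graph of small tree-width.

**Definition 1.** A *rule system* $\mathcal R$ has *facts* $f\in\{0,1\}^p$, a *goal* fact $g$, and *rules* $(f_0;f_1,\dots,f_r)$ of *arity* $r\in[0,3]$. The rules of each arity are specified by a Boolean circuit. We call $f_0$ the *head* and $f_1,\dots,f_r$ the *premises*. The *derivable* facts form the least set that contains the head of a rule whenever it contains its premises. We put
$$\partial(f_0;f_1,\dots,f_r)=[f_0]-[f_1]-\dots-[f_r]$$
and extend $\partial$ linearly to signed multisets of rules.

The multiset $\mu$ of rules in a derivation tree of $g$ satisfies $\partial\mu=[g]$. We will recover a signed multiset with the same property.

The idea is as follows. An instance of polynomial size cannot have a column for every rule, so each column describes only a constant number of bits of a rule. In a large multiset of rules, such partial descriptions lose information, but in a small one they lose none. A tree-decomposition lets us assemble the whole multiset by small corrections. The first two lemmas make the statement about small multisets precise. The first is a standard observation; see [3].

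**Lemma 1.** *Let $\mu$ be a signed multiset on $\{0,1\}^I$ whose support has at most $e\le|I|$ strings. Then some $T\subseteq I$ of size $e$ satisfies $\|\mu|_T\|=\|\mu\|$ and $\|\mu|_T\|^-=\|\mu\|^-$.*

*Proof.* Start with $T=\emptyset$. While two strings of the support agree on $T$, add a position where they differ. Each addition increases the number of distinct restrictions, so at most $e$ positions are added. Pad $T$ to size $e$. Restriction to $T$ is then injective on the support. ∎

Given $d\le\ell$, a *window* is a subset of $[1,\ell]$ of size $d$. A family of signed multisets $\nu_T$ on $\{0,1\}^T$, one for each window, is *consistent* if $\nu_T|_{T\cap T'}=\nu_{T'}|_{T\cap T'}$ for all $T,T'$.

**Lemma 2.** *Let $K\ge2$ and $d=2K(K+1)\le\ell$. Let $(\nu_T)$ be consistent, with $\|\nu_T\|\le K$ for all $T$. Then there is a signed multiset $\mu$ on $\{0,1\}^\ell$ with $\|\mu\|\le K$ and $\mu|_T=\nu_T$ for all $T$. If no assignment in the support of any $\nu_T$ falsifies a clause of a 3-CNF $\varphi$, then $\mu$ is supported on models of $\varphi$.*

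*Proof.* By consistency, taking marginals defines $\nu_S$ for every $S$ of size at most $d$. Start with $S=\emptyset$, and add up to $2K$ positions at a time as long as this increases the size of the support of $\nu_S$. This happens at most $K$ times, so $|S|\le2K^2=d-2K$ throughout.

Take the final $S$ and any $Q$ with $|Q|\le2K$. Each $\alpha$ in the support of $\nu_S$ has an extension in the support of $\nu_{S\cup Q}$, and the latter support is no larger. Hence restriction is a bijection between the two supports, and it preserves coefficients.

The choices $Q=\{i\}$ extend each $\alpha$ to a string $z_\alpha\in\{0,1\}^\ell$. For general $Q$ and $i\in Q$, nothing cancels when $\nu_{S\cup Q}$ is restricted to $S\cup\{i\}$. So the extension of $\alpha$ to $S\cup Q$ agrees with $z_\alpha$. Thus $\mu=\sum_\alpha\nu_S(\alpha)[z_\alpha]$ satisfies $\|\mu\|\le K$ and $\mu|_{S\cup Q}=\nu_{S\cup Q}$.

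For a window $T$, the difference $\nu_T-\mu|_T$ has at most $2K$ strings in its support, and its marginals on all sets of $2K$ positions vanish. By Lemma 1 it is zero. Finally, taking for $Q$ the variables of a clause shows that each $z_\alpha$ satisfies that clause. ∎

**The instance.** Fix $k\ge1$ and define the constants
$$s=k+1,\qquad R=2s+2,\qquad D=28s,\qquad d=4D(2D+1).$$
Lemma 2 then applies with $K=2D$, and $d\ge54D$.

Let $\mathcal R$ be a rule system, with facts padded so that $p\ge d$. Introduce a variable for each gate of its circuits, and pad with variables forced to zero. This gives 3-CNFs $\varphi_0,\dots,\varphi_3$ on a common number $\ell$ of variables, such that the models of $\varphi_r$ correspond bijectively to the rules of arity $r$. We identify rules with these models, and we place $f_i$ in the positions $[ip+1,ip+p]$. For a window $W\subseteq[1,p]$, we identify assignments on $W+ip$ with assignments on $W$.

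A *step* is a triple $q=(r,t,T)$ consisting of an arity $r$, a *round* $t\in[1,R]$, and a window $T$. The steps of each arity are ordered by round, and within a round by a fixed order of the windows. A *move* is a pair $(q,\alpha)$ where $\alpha\in\{0,1\}^T$ falsifies no clause of $\varphi_r$.

Moves have *effects* on two kinds of counters. All effects not listed are zero.

- An *inner counter* is a tuple $(r,t,T,T',U)$, where $t<R$ and $U\subseteq\{0,1\}^{T\cap T'}$. It is *live* at the steps of arity $r$ in rounds $t$ and $t+1$. If $\alpha|_{T\cap T'}\in U$, then a move $((r,t,T),\alpha)$ has effect $+1$, and a move $((r,t+1,T'),\alpha)$ has effect $-1$.
- An *outer counter* is a pair $(W,U)$, where $W\subseteq[1,p]$ is a window and $U\subseteq\{0,1\}^W$. It is live at all steps. If $\alpha\in U$, then the moves $((r,1,W),\alpha)$ have effect $-1$, and the moves $((r,R,W+ip),\alpha)$ with $i\in[1,r]$ have effect $+1$.

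For a fact $f$, let $\mathrm{code}(f)$ be the valuation that is $1$ on the outer counters $(W,U)$ with $f|_W\in U$, and $0$ on all other counters.

**Definition 2.** The instance $I_k(\mathcal R)$ has a row for each counter, and rows $\mathrm{in}(q)$ and $\mathrm{out}(q)$ for each step $q$. The first steps of the four arities share one in-row, called $\mathrm{start}$. There is a *buffer* column for each step and a column for each move. All entries not shown below are zero.

| Column | In-rows and out-rows | Row of a counter $c$ |
|---|---|---|
| origin, that is, $-\vec b$ | $+1$ in $\mathrm{start}$ | $\mathrm{code}(g)(c)$ |
| buffer of $q$ | $-1$ in $\mathrm{in}(q)$ and in $\mathrm{out}(q)$ | $-3$, if $c$ is live at $q$ |
| move $(q,\alpha)$ of arity $r$ | $+1$ in $\mathrm{out}(q)$; $+1$ in the in-row of the next step, or $+r$ in $\mathrm{start}$ if $q$ is last | $3$ plus its effect on $c$, if $c$ is live at $q$ |

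All entries lie in $[-3,4]$. Since $d$ and $R$ are constants, the instance can be computed in polynomial time.

**Lemma 3.** *If $g$ is derivable, then $I_k(\mathcal R)$ has a solution graph whose shape is a tree. If in addition all rules have arity at most one, the shape can be chosen to be a path.*

*Proof.* Take a derivation tree of $g$. Replace each occurrence of a rule $z=(f_0;f_1,\dots,f_r)$ by a path. For each step $q=(r,t,T)$ in order, this path has the buffer of $q$ followed by the move $(q,z|_T)$. Join its last move to the first buffers of the paths of the premises, and join the origin to the first buffer of the root. This supplies the edges of the in-rows and out-rows.

Along one such path, start from the valuation $\mathrm{code}(f_0)$ and add the effects of the moves. Round $1$ removes $\mathrm{code}(f_0)$, and round $R$ adds $\sum_{i\ge1}\mathrm{code}(f_i)$. An inner counter is raised at most once, and it is lowered in the next round exactly when it was raised. So all values lie in $[0,3]$. A counter that is not live at a step is zero just before and just after it. The final valuation is the sum of the initial valuations of the premises.

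Let $\gamma$ be the value of a live counter $c$ just before step $q$. Join the buffer of $q$ to its predecessor by $\gamma$ edges with label $c$, and to its move by $3-\gamma$ such edges. The buffer then has degree $3$ in row $c$. A move with effect $\varepsilon$ has degree $(3-\gamma)+(\gamma+\varepsilon)=3+\varepsilon$, and the origin has degree $\mathrm{code}(g)(c)$. Every edge joins a buffer to a move or to the origin, so the signs are opposite. ∎

**Reading a solution graph.** Now let $G$ be any solution graph of $I_k(\mathcal R)$, with vertex set $V$. For $X\subseteq V$ and a step $q=(r,t,T)$, let $\nu_q(X)$ be the multiset on $\{0,1\}^T$ that counts the moves $(q,\alpha)$ in $X$. Call $X$ *narrow* if some set of at most $s$ vertices meets every edge that leaves $X$.

**Lemma 4.** *For each narrow $X$ there is a round $t(X)$ such that the multisets $\nu_{r,T}(X):=\nu_{(r,t(X),T)}(X)$ have the following properties.*

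*(a) For each $r$, the family $(\nu_{r,T}(X))_T$ is consistent.*

*(b) $\|\nu_{(r,t,T)}(X)-\nu_{r,T}(X)\|\le D$ for all $r,t,T$.*

*(c) For each window $W\subseteq[1,p]$, the signed multiset*
$$\beta_W(X)=\sum_{r=0}^3\Big(\nu_{r,W}(X)-\sum_{i=1}^r\nu_{r,W+ip}(X)\Big)$$
*has norm at most $11D$.*

*For $X=V$, the differences in (b) vanish and $\beta_W(V)=[g|_W]$.*

*Proof.* Let $Z$ meet all edges that leave $X$, with $|Z|\le s$. For a row $j$, let $\mathrm{net}_j$ be the sum of the coefficients in row $j$ of the vertices of $X$. Edges inside $X$ cancel, so $|\mathrm{net}_j|$ is at most the number of edges with label $j$ that leave $X$.

For a counter $c$, let $E_c$ be the total effect on $c$ of the moves in $X$, plus $\mathrm{code}(g)(c)$ if $X$ contains the origin. By Definition 2,
$$E_c=\mathrm{net}_c-3\sum_{q:\ c\text{ live at }q}\mathrm{net}_{\mathrm{out}(q)}.$$
A vertex meets at most four edges with label $c$ and at most one edge of an out-row. Hence $|E_c|$ is at most $7$ times the number of vertices of $Z$ that meet an edge of one of the rows in this formula.

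For $t<R$, let $z_t$ count the buffers and moves in $Z$ that belong to round $t$ or $t+1$. The inner counters, taken over all $U$, give
$$\big\|\nu_{(r,t,T)}(X)|_{T\cap T'}-\nu_{(r,t+1,T')}(X)|_{T\cap T'}\big\|\le14z_t. \tag{1}$$
Since $\sum_t z_t\le2s<R-1$, we can choose $t(X)<R$ with $z_{t(X)}=0$. At $t=t(X)$, inequality (1) with $T=T'$ shows that the two rounds have the same multisets. With general $T,T'$ it then gives (a). Summing (1) over the rounds, with $T=T'$, gives (b).

Similarly, the outer counters show that
$$\sum_{r=0}^3\Big(\nu_{(r,1,W)}(X)-\sum_{i=1}^r\nu_{(r,R,W+ip)}(X)\Big)$$
is within distance $14s$ of $[g|_W]$ if $X$ contains the origin, and of $0$ otherwise. This expression has ten terms. By (b), $\|\beta_W(X)\|\le14s+1+10D\le11D$.

For $X=V$ we can take $Z=\emptyset$, and all error terms vanish. ∎

A *hierarchy* on $V$ is a rooted tree of subsets of $V$. Its root is $V$, its leaves are the singletons, and every other node is the disjoint union of its two children. It has fewer than $2|V|$ nodes. For a signed multiset $\mu$ of rules, $\mu^r$ denotes its part of arity $r$.

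**Lemma 5.** *If $G$ has tree-width at most $k$, then there is a hierarchy of narrow sets, with a signed multiset of rules $\mu_X$ for each node $X$, such that:*

*(a) $\mu_X^r|_T=\nu_{r,T}(X)$ for all $r$ and $T$;*

*(b) the correction $\delta_X=\mu_X-\sum_{Y\text{ child of }X}\mu_Y$ has norm at most $8D$;*

*(c) $\|\partial\mu_X\|\le11D$, and $\partial\mu_V=[g]$.*

*Proof.* Root a tree-decomposition of width at most $k$, and assign each vertex to the highest bag that contains it. For a node $u$ of the decomposition, let $V_u$ be the set of vertices assigned to $u$ or below. Build $V_u$ by uniting, one at a time, the non-empty sets $V_{u'}$ of the children of $u$ and the singletons assigned to $u$. An edge that leaves $V_{u'}$ has its outer end in the bag of $u$, and this bag also contains the vertices assigned to $u$. So all these unions are narrow. Together with the singletons, they form a hierarchy.

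We define $\mu_X$ from the leaves up. For each arity $r$, consider the family
$$\nu_{r,T}(X)-\sum_{Y\text{ child of }X}\nu_{r,T}(Y).$$
It is consistent by Lemma 4(a). At a leaf its members have norm at most $1$. Elsewhere they have norm at most $2D$, by Lemma 4(b) and because $\nu_{(r,t(X),T)}$ is additive over disjoint sets. Lemma 2 gives a signed multiset $\delta_X^r$ of rules of arity $r$ with these marginals and norm at most $2D$. Put $\delta_X=\sum_r\delta_X^r$ and $\mu_X=\delta_X+\sum_Y\mu_Y$. Then (a) and (b) hold.

We prove (c) by induction. The bounds for the children and for $\delta_X$ give
$$\|\partial\mu_X\|\le22D+4\cdot8D=54D\le d.$$
By Lemma 1, some marginal of $\partial\mu_X$ on a window $W\subseteq[1,p]$ has the same norm as $\partial\mu_X$. By (a), that marginal is $\beta_W(X)$. Hence $\|\partial\mu_X\|\le11D$.

Finally, $\partial\mu_V-[g]$ has norm at most $d$, and all its marginals on windows vanish. By Lemma 1 it is zero. ∎

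## 5 Paths and trees

For a deterministic computation, the equation $\partial\mu=[g]$ already implies acceptance.

**Theorem 1.** *For every fixed $k\ge1$, it is PSPACE-hard to distinguish instances that have a solution graph whose shape is a path from instances that have no solution graph of tree-width at most $k$. This holds for instances with entries in $[-4,4]$.*

*Proof.* Take a deterministic polynomial-space machine and an input. The facts encode configurations, and $g$ is the initial one. An accepting configuration is the head of a rule without premises. Any other configuration $f$ with a successor $f'$ is the head of the rule $(f;f')$. If the machine accepts, Lemma 3 gives a path.

Conversely, suppose that there is a solution graph of tree-width at most $k$. Lemma 5 gives $\mu$ with $\partial\mu=[g]$. Let $U$ be the set of facts that are not derivable. Each fact is the head of at most one rule, so $(\partial\rho)(U)=0$ for every rule $\rho$. Hence $[g](U)=0$, and the machine accepts. ∎

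This argument fails for alternating machines, because a negative copy of $(f_0;f_1,f_2)$ can deduce $f_1$ from $f_0$ and $f_2$. To prevent this, we make each use of a rule produce a very large binary tree that carries the name of the rule. A piece of the solution graph that is much smaller than these trees, and has a small boundary, can involve only a few names. By Lemma 1, its marginals then reveal its negative coefficients.

**Theorem 2.** *For every fixed $k\ge1$, it is EXPTIME-hard to distinguish instances that have a solution graph whose shape is a tree from instances that have no solution graph of tree-width at most $k$. This holds for instances with entries in $[-4,4]$.*

*Proof.* Every language in EXPTIME is accepted by an alternating polynomial-space machine with binary branching and an exponential time bound [4]. For a given input, a *base fact* states that a configuration is accepted within $\tau$ steps. We write it with $p_0$ bits, where $p_0$ is polynomial and at least the length of the input, and we put $\tau$ in the leading bits. The semantics of the machine gives *base rules* of arity at most two, and a goal $g$ that is derivable exactly when the input is accepted. Read as binary numbers, premises are smaller than heads.

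Let $H=2^{p_0+2}$. For each base rule $\rho$, introduce new facts $\langle\rho,h\rangle$ with $h\in[0,H]$, called the *tokens* of $\rho$. The system $\mathcal R$ has the following rules:

- $\rho^+$, which is $\rho$ with the additional premise $\langle\rho,H\rangle$;
- $\rho_h=(\langle\rho,h\rangle;\langle\rho,h-1\rangle,\langle\rho,h-1\rangle)$, for $h\in[1,H]$;
- $\rho_0$, with head $\langle\rho,0\rangle$ and no premises.

With $h$ written in binary, $\mathcal R$ has polynomial size. It derives the same base facts as before, and its rules of arity zero are exactly the rules $\rho_0$. If $\partial\mu$ vanishes on all tokens of $\rho$, then
$$\mu(\rho_h)=2^{H-h}\mu(\rho^+)\qquad\text{for all }h\in[0,H]. \tag{2}$$

The reduction outputs $I_k(\mathcal R)$. If the input is accepted, Lemma 3 gives a tree. For the converse, put
$$B=2R\binom{\ell}{d},\qquad \Lambda=3^{2^{p_0}},\qquad M=240\,DB\Lambda .$$
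Since $2^H=16^{2^{p_0}}$ and $B$ is polynomial in $p_0$, we have $2^H>8DM$ for all but finitely many inputs. The exceptions are handled by a table.

Suppose that $G$ is a solution graph of tree-width at most $k$. Apply Lemma 5, and put $\mu=\mu_V$. As $\partial\mu=[g]$, equation (2) holds for $\mu$ and every $\rho$. Let
$$N=\sum_\rho\max(0,-\mu(\rho^+)).$$
We claim that $N=0$. Assume that $N\ge1$.

*The size of $G$.* Give a base fact $f$ the weight $3^f$, and give tokens the weight $0$. Then $\partial\rho^+$ has total weight in $[1,\Lambda]$, while $\partial\rho_h$ has weight $0$. The equation $\partial\mu=[g]$ shows that the positive coefficients $\mu(\rho^+)$ sum to at most $\Lambda+\Lambda N\le2\Lambda N$.

By Lemmas 4 and 5(a), the number of moves of $G$ at any step $q$ of arity $r$ is the sum of the coefficients of $\mu^r$. By the row $\mathrm{out}(q)$, there are equally many buffers of $q$. So $|V|-1$ is $B$ times the sum of all coefficients of $\mu$, and (2) gives
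$$|V|=1+2^{H+1}B\sum_\rho\mu(\rho^+)\le5\cdot2^HB\Lambda N. \tag{3}$$

*A partition of the hierarchy.* Partition the nodes of the hierarchy into connected parts, each with at most $M$ nodes and at most two child parts. The partition into single nodes qualifies. Choose one with the least number $\kappa$ of parts.

At least $(\kappa-1)/2$ parts have a parent and at most one child. By minimality, such a part and its parent together have more than $M$ nodes. Each part lies in at most three of these pairs. Hence $M(\kappa-1)/2\le6|V|$, and (3) gives
$$\kappa\le\frac{12|V|}{M}+1\le\frac{2^HN}{4D}+1. \tag{4}$$

*One part.* Let $\pi$ be a part with top node $X$, and let $X_i$ be the top nodes of its at most two child parts. These are disjoint subsets of $X$. Put
$$\mu_\pi=\sum_{Y\in\pi}\delta_Y=\mu_X-\sum_i\mu_{X_i}.$$
By Lemma 5, $\|\mu_\pi\|\le8DM<2^H$ and $\|\partial\mu_\pi\|\le33D$.

If $\mu_\pi(\rho_0)\ne0$, then this number is not a multiple of $2^H$. By (2), $\partial\mu_\pi$ is then non-zero on some token of $\rho$. Therefore the support of $\mu_\pi^0$ has at most $33D\le d$ elements.

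By Lemmas 5(a) and 4(b), each marginal $\mu_\pi^0|_T$ is within distance $2D$ of
$$\nu_{(0,t(X),T)}\Big(X\setminus\bigcup_iX_i\Big),$$
which counts vertices and so is non-negative. Lemma 1 now gives $\|\mu_\pi^0\|^-\le2D$.

*All parts.* We have $\mu=\sum_\pi\mu_\pi$. By (2) and (4),
$$2^HN=\|\mu^0\|^-\le2D\kappa\le\tfrac12\,2^HN+2D.$$
Thus $2^HN\le4D$, a contradiction. This proves the claim.

So all coefficients $\mu(\rho^+)$ are non-negative. Call a base rule $\rho$ *used* if $\mu(\rho^+)>0$. Since $\partial\mu=[g]$, the goal and every premise of a used rule are heads of used rules. Premises are smaller than heads, so by induction all these facts are derivable. Hence the input is accepted. ∎

## 6 Planar solution graphs

In this section we build a gadget with four terminals from a group presentation. If a certain element of the group is trivial, the gadget can be drawn in a disc. Otherwise, every way of assembling it contains two crossing paths. We then put a copy of the gadget at each crossing of a drawing of $K_t$.

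We use three known results.

- **Solution groups** [23, Theorem 2.2 and Corollary 3.3]. The solution group of a linear system over $\mathbb Z_2$ has a generator for each variable and a central generator $J$, all with square $1$. The variables of each equation commute, and their product is $J^c$, where $c$ is the right-hand side. It is undecidable whether $J=1$ in this group.
- **Two paths** [21, 24]. Let $e_1,\dots,e_4$ be distinct vertices of a graph $L$. Suppose that, for every set $Z$ of at most three vertices, each component of $L-Z$ contains some $e_i$. If $L$ has no two disjoint paths joining $e_1$ to $e_3$ and $e_2$ to $e_4$, then $L$ is planar.
- **Line graphs** [19]. A simple graph whose line graph is planar is itself planar.

For a finite set $S$ and a family $\mathcal L$ of three-element subsets of $S$, let $\Gamma(S,\mathcal L)$ be the group generated by $S$ with the relations $a^2=1$ for $a\in S$, and $abc=1$ for every ordering $abc$ of a triple in $\mathcal L$.

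**Lemma 6.** *Given $S$, $\mathcal L$ and $J\in S$, it is undecidable whether $J=1$ in $\Gamma(S,\mathcal L)$.*

*Proof.* We rewrite the presentation of a solution group. A *context* consists of $J$ and either one variable or the variables of one equation. Take a generator $a_Q$ for each non-empty set $Q$ contained in a context. Take the triple $\{a_Q,a_{Q'},a_{Q\cup Q'}\}$ whenever $Q$ and $Q'$ are disjoint non-empty subsets of a common context. The resulting relations say exactly that the members of each context commute and have square $1$, and that $a_Q$ is the product of the members of $Q$.

Each remaining non-trivial relation has the form $a_Q=1$. To impose it, add three new generators and all four triples on these and $a_Q$. The triples force the four generators to be equal, and hence trivial. ∎

Fix such $S$, $\mathcal L$ and $J$, and write $\Gamma=\Gamma(S,\mathcal L)$. For each $a\in S$ take four *colours* $a_1,\dots,a_4$, which form the *ribbon* of $a$.

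**Definition 3.** Start with a plane prism, consisting of two 12-cycles whose corresponding vertices are joined. Subdivide each edge of the outer cycle once, and attach a dangling edge, called a *leg*, to each subdividing vertex. The result is a *wheel*.

From each ordering of a triple in $\mathcal L$, form eight words by replacing every letter $a$ by either $a_1a_2a_3a_4$ or $a_4a_3a_2a_1$. For each word take one wheel, and colour its legs clockwise with that word. Give every other edge of every wheel a *private* colour, used nowhere else. The set of three colours at a vertex of a wheel is a *tile*.

A *network* is an edge-coloured multigraph with exactly four dangling edges $e_1,\dots,e_4$, coloured $J_1,\dots,J_4$, in which every vertex has degree three and sees the colours of a tile. It is *flat* if it can be drawn in a disc with $e_1,\dots,e_4$ reaching the boundary in this cyclic order. A *cross* is a pair of vertex-disjoint paths joining $e_1$ to $e_3$ and $e_2$ to $e_4$.

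The ribbons and wheels ensure that a part of a network with a small boundary looks from outside like a single edge or vertex.

**Lemma 7.** *If a sum of tiles modulo 2 is non-empty and has at most three colours, then it is a tile.*

*Proof.* The sum selects a set of vertices in each wheel. Its private colours are those of the edges between selected and unselected vertices. Complementing the selection in one wheel changes the sum by three ribbons.

If no wheel is split by the selection, the sum is a union of ribbons, and its size is a multiple of four. Each split wheel contributes at least two private colours. So exactly one wheel is split, by at most three edges.

In the prism, a cut with at least two vertices on each side has at least four edges. Hence one side $Y$ of the split wheel contains at most one vertex of the prism. The non-private part of the sum consists of the legs of $Y$, added to a union of ribbons. There are two cases.

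If $Y$ has no prism vertex, each of its vertices contributes two cut edges, so $Y$ is a single subdividing vertex. Adding a non-empty union of ribbons to its leg would give at least three colours, which is too many. So the sum is the tile of that vertex.

If $Y$ has one prism vertex $v$, then the cut has exactly three edges, and $Y$ consists of $v$ and at most two subdividing neighbours of $v$. The non-private part of the sum must be empty. Ribbons cannot cancel one or two legs, so $Y=\{v\}$, and the sum is the tile of $v$. ∎

**Lemma 8.** *If $J=1$ in $\Gamma$, then there is a flat network. If $J\ne1$, then every network has a cross.*

*Proof.* If $J=1$, the word $J$ can be turned into the empty word by inserting and deleting relators. Write the successive words on horizontal lines, and join each surviving letter to its next copy. Draw the insertion or deletion of $aa$ as a bend in a strand, and that of $abc$ as a vertex of degree three. Discard closed curves. We obtain a plane graph with one dangling edge, labelled $J$, that reaches the top line.

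Replace each edge labelled $a$ by four parallel strands, coloured $a_1,\dots,a_4$ in order. Replace each vertex by a wheel whose word matches the twelve strands around it. The result is a flat network.

For the second statement, suppose that some network has no cross, and choose one with the fewest vertices. We show that $J=1$.

*There are no small cuts.* Suppose that at most three edges, counting dangling ones, leave a connected set $Y$ of at least two vertices. Modulo 2, their colours add up to the sum of the tiles in $Y$. By Lemma 7 there are three possibilities.

- No edge leaves $Y$. Then delete $Y$.
- Two edges of the same colour leave $Y$. At most one of them is dangling, and they do not share an end. Replace them and $Y$ by one edge of that colour.
- Three edges leave $Y$, and their colours form a tile. Then contract $Y$ to a vertex.

In each case we get a smaller network. Since $Y$ is connected, a cross in it would give a cross in the original network. This contradicts minimality, so no such $Y$ exists. In particular, there are no parallel edges.

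*The network is planar.* Let $L$ be its line graph, with the dangling edges included as vertices. Disjoint paths in $L$ from $e_1$ to $e_3$ and from $e_2$ to $e_4$ would give edge-disjoint paths in the network. These would form a cross, because all degrees are three.

Suppose that $|Z|\le3$ and that some component of $L-Z$ contains no $e_i$. The ends of the edges in this component form a connected set of at least two vertices, and only edges of $Z$ leave it. We have just excluded this. By the two-paths theorem $L$ is planar, and hence so is the network.

*Planarity implies $J=1$.* We give each colour a value in $\Gamma$. The colour $a_1$ has value $a$, and $a_2,a_3,a_4$ have value $1$. In each wheel of a triple $\{a,b,c\}$, choose a minimal subtree that contains the legs $a_1,b_1,c_1$. It consists of three paths from a common vertex. Give the private colours on these paths the values $a$, $b$ and $c$ respectively, and give the other private colours the value $1$. The values of a tile are then of the form $(1,1,1)$, $(a,a,1)$ or $(a,b,c)$, so their product is $1$ in any order.

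Draw the component of $e_1$ in the plane. The clockwise product of the values around each vertex is $1$. Contracting an edge between distinct vertices preserves this property, since all values have square $1$. After contracting a spanning tree, we have one vertex with non-crossing loops and some dangling edges. Read the product around it, starting at $e_1$. The other dangling edges have value $1$. The ends of the loops are well parenthesized, so they cancel. What remains is $J=1$. ∎

**Theorem 3.** *For every fixed $t\ge5$, no algorithm distinguishes instances that have a planar solution graph from instances all of whose solution graphs contain a subdivision of $K_t$. This holds for instances with entries in $[-2,1]$.*

*Proof.* Draw $K_t$ with finitely many crossings, each between two edges. Draw a small circle around each crossing. Make its four intersections with the two edges into vertices $u_1,\dots,u_4$, in cyclic order, make its arcs into edges, and erase its interior. This gives a connected plane graph $F$.

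Take the instance of Example 1 for $F$, with a vertex of $K_t$ as the origin. Given $(S,\mathcal L,J)$, extend it separately for each crossing as follows.

- Add a new row for each colour.
- For each tile, add a column with $+1$ in the rows of its three colours.
- For each colour, add a column with $-2$ in its row.
- For $i\in[1,4]$, put $+1$ in row $J_i$ of the column of $u_i$.

The rows of $F$ still force each vertex of $F$ to occur exactly once. A vertex with coefficient $-2$ subdivides an edge of its colour. Hence the solution graphs are exactly the graphs obtained from $F$ by attaching, at the vertices $u_1,\dots,u_4$ of each crossing, a separate network with all edges subdivided once.

If $J=1$, put a flat network inside each circle. This gives a planar solution graph. If $J\ne1$, each attached network has a cross, which restores the two erased pieces of edges. So every solution graph contains a subdivision of $K_t$. The theorem follows from Lemma 6. ∎

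## 7 The classification

We now combine the upper and lower bounds.

**Theorem 4.** *Let $\mathcal C$ be a fixed minor-closed class of simple graphs. Then $\mathrm{ILP}(\mathcal C)$ is*

1. *in P if $\mathcal C$ misses some star and some path;*
2. *NP-complete if $\mathcal C$ contains all stars and misses some path;*
3. *PSPACE-complete if $\mathcal C$ contains all paths and misses some tree;*
4. *EXPTIME-complete if $\mathcal C$ contains all trees and misses some planar graph;*
5. *undecidable if $\mathcal C$ contains all planar graphs and misses some graph;*
6. *NP-complete if $\mathcal C$ contains all graphs.*

*Exactly one of these cases applies. The lower bounds hold for instances with entries in $[-4,4]$.*

*Proof.* The cases are exclusive and exhaustive. The upper bounds in (1)–(4) are Proposition 1. In (6) the problem is ordinary feasibility, which is in NP [17].

Exact cover, which is NP-hard [14], is the feasibility problem for $A\vec x=\vec 1$ with a 0/1 matrix $A$. In a solution graph of such an instance every edge meets the origin, so the component of the origin is a star. This gives hardness in (2) and (6).

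In (3) and (4), the graphs of $\mathcal C$ have tree-width at most some $k\ge1$, and Theorems 1 and 2 apply. In (5), $\mathcal C$ misses $K_t$ for some $t\ge5$. No member of $\mathcal C$ then contains a subdivision of $K_t$, and Theorem 3 applies. ∎

**Corollary 1.** *For every fixed $k\ge1$, the existence of a solution graph of path-width at most $k$ is PSPACE-complete, and the existence of one of tree-width at most $k$ is EXPTIME-complete.*

A feasible instance has a solution graph of at most exponential size [17]. For planar solution graphs there is no such bound, since exhaustive search with a planarity test [12] would then contradict Theorem 3.

**Corollary 2.** *For instances that have a planar solution graph, the size of a smallest one is not bounded by any computable function of the size of the instance.*

## 8 Conclusion

We have determined the complexity of finding a solution graph in any fixed minor-closed class. Among the proper minor-closed classes, the problem is decidable exactly for those of bounded tree-width. On these classes, the method of [8, 15] therefore reaches every decidable case, even though solution graphs are defined by much less than full MSO.

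The authors of [8] note that their Boolean programs give a PSPACE procedure for ILP, and they ask whether the approach can give the optimal complexity. Corollary 1 shows that PSPACE is optimal when the path-width is prescribed. Unless NP = PSPACE, an NP bound must use more than a bound on the width, for example the fact that width $2n$ excludes no solution.

Our reductions start from the edges at the origin, so they need $\vec b\ne\vec0$. We leave open the corresponding classification for non-zero solutions of homogeneous systems.

## References

[1] L. Almodóvar, J. Ellis-Monaghan, A. Harsy, C. Johnson & J. Sorrells (2021): *Computational complexity and pragmatic solutions for flexible tile based DNA self-assembly.* arXiv:2108.00035.

[2] A. Blumensath & B. Courcelle (2010): *On the monadic second-order transduction hierarchy.* Logical Methods in Computer Science 6(2).

[3] J. A. Bondy (1972): *Induced subsets.* J. Combin. Theory Ser. B 12, pp. 201–202.

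[4] A. K. Chandra, D. C. Kozen & L. J. Stockmeyer (1981): *Alternation.* J. ACM 28(1), pp. 114–133.

[5] B. Courcelle (1990): *The monadic second-order logic of graphs. I. Recognizable sets of finite graphs.* Inf. Comput. 85(1), pp. 12–75.

[6] A. Dawar & E. Kopczyński (2017): *Bounded degree and planar spectra.* Logical Methods in Computer Science 13(4).

[7] F. Eisenbrand & G. Shmonin (2006): *Carathéodory bounds for integer cones.* Oper. Res. Lett. 34(5), pp. 564–568.

[8] C. Enea, P. Habermehl, O. Inverso & G. Parlato (2014): *On the path-width of integer linear programming.* GandALF, EPTCS 161. Journal version: Inf. Comput. 253 (2017), pp. 257–271.

[9] J. Fearnley & M. Jurdziński (2015): *Reachability in two-clock timed automata is PSPACE-complete.* Inf. Comput. 243, pp. 26–36.

[10] G. N. Frederickson (1997): *Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees.* SIAM J. Comput. 26(2), pp. 484–538.

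[11] R. Ganian, S. Ordyniak & M. S. Ramanujan (2017): *Going beyond primal treewidth for (M)ILP.* AAAI.

[12] J. Hopcroft & R. Tarjan (1974): *Efficient planarity testing.* J. ACM 21(4), pp. 549–568.

[13] N. Jonoska, G. L. McColm & A. Staninska (2011): *On stoichiometry for the assembly of flexible tile DNA complexes.* Natural Computing 10, pp. 1121–1141.

[14] R. M. Karp (1972): *Reducibility among combinatorial problems.* In: Complexity of Computer Computations, pp. 85–103.

[15] P. Madhusudan & G. Parlato (2011): *The tree width of auxiliary storage.* POPL, pp. 283–294.

[16] F. Mazowiecki & M. Pilipczuk (2019): *Reachability for bounded branching VASS.* CONCUR. arXiv:1904.10226.

[17] C. H. Papadimitriou (1981): *On the complexity of integer programming.* J. ACM 28(4), pp. 765–768.

[18] N. Robertson & P. D. Seymour: *Graph minors I, V and XX.* J. Combin. Theory Ser. B 35 (1983), pp. 39–61; 41 (1986), pp. 92–114; 92 (2004), pp. 325–357.

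[19] J. Sedláček (1964): *Some properties of interchange graphs.* In: Theory of Graphs and its Applications (Smolenice, 1963), pp. 145–150.

[20] D. Seese (1991): *The structure of the models of decidable monadic theories of graphs.* Ann. Pure Appl. Logic 53(2), pp. 169–195.

[21] P. D. Seymour (1980): *Disjoint paths in graphs.* Discrete Math. 29, pp. 293–309.

[22] H. D. Sherali & W. P. Adams (1990): *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.* SIAM J. Discrete Math. 3(3), pp. 411–430.

[23] W. Slofstra (2020): *Tsirelson's problem and an embedding theorem for groups arising from non-local games.* J. Amer. Math. Soc. 33, pp. 1–56. Numbering as in arXiv:1606.03140.

[24] C. Thomassen (1980): *2-linked graphs.* European J. Combin. 1, pp. 371–378.
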